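# What a Maximum Entropy Market Is Guaranteed to Learn: A Statistical Query Characterization for Bounded Classes

Claude

*Autonomous unpublished manuscript*

In this paper we ask which distributions a prediction market can learn when its traders are strategic. We study the logarithmic market on a finite outcome space, with one security per outcome and a floor on prices. Risk-neutral Bayesian traders hold independent samples from the distribution of the outcome. We show that the closing price is accurate for every prior, every trading schedule and every Nash equilibrium, once the number of traders exceeds a polynomial in the statistical query complexity of the class, its Kullback–Leibler radius and the inverse accuracy. We prove a converse for classes whose densities are bounded above and below by constants, when each trader holds at most logarithmically many samples. If such a class is hard for statistical queries, there are a prior and a schedule under which equilibria exist and all of them fail to learn. This happens without fees or noise. The schedule departs from one turn per trader only with inverse-polynomial probability, although one turn per trader would give exact Bayesian aggregation. The density bound cannot be dropped: we exhibit an unbounded class on which the market is exponentially stronger than statistical queries.

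Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Economics, Theory

Additional Key Words and Phrases: logarithmic market scoring rule, information aggregation, statistical queries, bluffing

## 1. INTRODUCTION

This paper has two aims. The first is to show that a prediction market can still be viewed as a learning algorithm when its traders are forward-looking. The second is to determine how powerful that algorithm is.

Abernethy, Kutty, Lahaie and Sami [2014] consider traders who hold samples from the distribution that will generate the outcome. They show that a maximum entropy market computes a maximum likelihood or Bayesian estimate from these samples, provided that each trader moves the prices to her current belief. A trader who may trade again can do better by waiting or by misleading the others. The designer typically controls neither the prior, nor the order of arrival, nor the equilibrium played. We therefore say that the market is *guaranteed to learn* a class of distributions if its closing price is accurate for all three.

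We work with risk-neutral traders in the complete maximum entropy market, that is, the logarithmic market scoring rule (LMSR), with a price floor that may be exponentially small. The answer turns out to be given by Kearns's [1998] statistical query (SQ) model, in which a learner sees only approximate expectations.

— *What statistical queries can learn, the market learns.* A number of traders polynomial in the SQ complexity, the Kullback–Leibler radius of the class and the inverse accuracy suffices in every Nash equilibrium (Theorem 3.4).

— *On bounded classes, nothing more is guaranteed.* Suppose the densities lie between two positive constants and each trader has at most logarithmically many samples. If the class is SQ-hard, then for a suitable prior and schedule, equilibria exist and every one of them fails (Theorem 4.1). The two complexities are therefore polynomially related (Theorem 5.2). For example, a guarantee for noisy parities on $d$ bits needs $2^{\Omega(d)}$ one-sample traders, although $O(d)$ pooled samples suffice.

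— *The scope of the equivalence.* With an inverse-polynomial fee, the barrier on bounded classes applies to every market scoring rule with polynomially bounded scores. On unbounded classes the market can be exponentially stronger than statistical queries (Section 6).

The second result is the main one. Nothing limits communication in our market. Under the prior we construct, if everyone trades exactly once, the price is the exact Bayesian prediction from all the samples. The obstacle comes from incentives. In an SQ-hard problem a few samples have almost no predictive value, but their value grows exponentially as further samples become public. Even a tiny chance of a second turn then outweighs the profit from the first. If first trades were informative, a trader would fake hers and correct the price later. So in equilibrium first trades carry almost no information, and the problem remains hard for the next trader.

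**Related Work.** Chen and Vaughan [2010] and Frongillo et al. [2012] identify market makers with online learning and stochastic optimization methods. They do not treat forward-looking traders. Ostrovsky [2012] proves that separable securities aggregate information in every equilibrium, in the limit of infinitely many rounds and without a rate. Lemma 3.1 uses his idea that a trader's equilibrium profit is at least what she could take immediately.

For the LMSR, Chen et al. [2010] show that truthful trading is an equilibrium when signals are independent given the outcome, and that bluffing can pay otherwise. Gao et al. [2013] show that independent signals are withheld until a trader's last turn. Chen and Waggoner [2016] characterize immediate revelation and maximal delay through informational substitutes and complements. Kong and Schoenebeck [2023] and Frongillo et al. [2023] show that agreement implies accuracy for substitutes. Samples from an unknown distribution need not be substitutes or complements, and we assume neither. Our results concern the accuracy of the closing price with finitely many traders.

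Statistical query complexity was characterized by Blum et al. [1994], Szörényi [2009] and Feldman [2012; 2017], and extended to problems over distributions by Feldman et al. [2017]. Lemma 5.1 adapts their arguments, and Lemma 3.3 uses their standard device of answering queries from a reference distribution. Forms of the SQ model are known to be equivalent to evolvability [Feldman 2008], local privacy [Kasiviswanathan et al. 2011] and learning with few bits per sample [Steinhardt et al. 2016]. Those models restrict access to the samples by assumption. Here the restriction arises in equilibrium.

## 2. NOTATION AND DEFINITIONS

We write $K(P\|Q)$ for the KL-divergence and $|v|$ for the Euclidean norm. We use the standard bounds $\frac12\|P-Q\|_1^2\le K(P\|Q)\le\chi^2(P\|Q)$. If $P$ is a random distribution with mean $\bar P$, then for every $Q$,

$$\mathbf E\,K(P\|Q)=\mathbf E\,K(P\|\bar P)+K(\bar P\|Q).\tag{1}$$

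### 2.1. The Market

The outcome space $\mathcal X$ is finite and carries a strictly positive base distribution $\nu$. Our general bounds do not involve the size of $\mathcal X$. There is one security per outcome, and the cost of the share vector $\xi$ is the log-partition function $\log\sum_y\nu(y)e^{\xi(y)}$. Prices form a distribution on $\mathcal X$ and open at $p_0=\nu$. A trader who moves them from $p$ to $p'$ earns $\log p'(Y)-\log p(Y)$ when the outcome is $Y$ [Hanson 2003]. She may also *pass*, leaving them unchanged.

For a parameter $H\ge1$, prices must stay in
$$\mathcal M=\{p:\ p\ge e^{-H}\nu\}.$$
A *class* is a closed set $\mathcal P\subseteq\mathcal M$. Its *radius* is $R=\max_{P\in\mathcal P}K(P\|\nu)$. For a distribution $\pi$ on $\mathcal P$, we write $P_\pi$ for its mean.

### 2.2. Traders

Nature draws $P\in\mathcal P$ from a common prior. Each of $N$ risk-neutral traders privately observes $b\ge1$ samples from $P$. The outcome $Y$ is one more sample, revealed after trading ends. All samples are independent given $P$.

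A *schedule* is a commonly known, finitely supported distribution over finite sequences of traders. Every sequence contains every trader. No sequence is a proper prefix of another, so the closing trade is known to be the closing trade. The sequence is drawn independently of everything else and revealed one mover at a time.

The public history consists of the movers and the prices so far. A strategy maps a trader's samples and the public history, measurably and possibly at random, to a price in $\mathcal M$. A profile is an *$\eta$-equilibrium* if no trader can raise her expected total profit by more than $\eta$. A Nash equilibrium has $\eta=0$. The *error* of a profile with closing price $p_T$ is
$$\mathrm{err}=\mathbf E\,K(P\|p_T).$$

*Definition* 2.1. The *market complexity* $\mathrm{MC}_b(\mathcal P,\varepsilon)$ is the least $n\ge1$ such that $\mathrm{err}\le\varepsilon$ for all $N\ge n$, all priors on $\mathcal P$, all schedules and all Nash equilibria.

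A trade is *sincere* if it moves the price to the conditional mean of $P$ given the trader's information. This price always lies in $\mathcal M$.

LEMMA 2.2. *In a Nash equilibrium, a trader who knows that her current turn is her last is almost surely sincere.*

PROOF. Replacing her price $p$ at such turns by the sincere price $p^*$ changes none of her other trades and gains $\mathbf E\,K(p^*\|p)$. □

*Remark.* Since prices form a continuum, we do not take the existence of exact equilibria for granted. Our lower bound constructs one. Our upper bound also covers $\eta$-equilibria, which exist for every $\eta>0$: take an equilibrium of the finite game on a fine price grid containing $\nu$, and let traders round the prices they observe.

### 2.3. Statistical Queries

A statistical query is a function $\psi:\mathcal X\to[-1,1]$. An answer of tolerance $\tau$ is any number within $\tau$ of $\mathbf E_P\psi$.

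*Definition* 2.3. $\mathrm{SQ}(\mathcal P,\varepsilon)$ is the least $q\ge1$ for which some deterministic algorithm makes at most $q$ adaptive queries of tolerance $1/q$ and outputs a distribution $Q$ with $K(P\|Q)\le\varepsilon$, for every $P\in\mathcal P$ and all valid answers.

Neither traders nor algorithms are limited in computation.

For $B\ge2$, a distribution is *$B$-bounded* if $\nu/B\le P\le B\nu$, and a class is $B$-bounded if all its members are. For such classes we always assume $H\ge\log B$, and we put $D=B^2$. Given a $B$-bounded reference distribution $Q$, let $u_P=P/Q-1$ and $\langle f,g\rangle=\mathbf E_Q[fg]$. Then

$$\mathbf E_Qu_P=0,\qquad 1/D\le1+u_P\le D,\qquad K(P\|Q)\le\langle u_P,u_P\rangle\le D-1.\tag{2}$$

*Definition* 2.4. For a $B$-bounded class, $\dim(\mathcal P,\varepsilon)$ is the largest $m\ge0$ for which there are a $B$-bounded $Q$ and distinct $P_1,\dots,P_m\in\mathcal P$ with $K(P_i\|Q)>\varepsilon$ for all $i$ and $|\langle u_{P_i},u_{P_j}\rangle|\le1/m$ for $i\ne j$.

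## 3. LEARNING IN EQUILIBRIUM

In this section the class need not be bounded. For a belief $\pi$, draw $P\sim\pi$ and two independent samples $X,Y$ from $P$. Define
$$G(\pi)=I(X;Y),\qquad U(\pi)=\mathbf E\,K(P\|P_\pi).$$
The mutual information $G$ is the immediate profit that one sample yields at price $P_\pi$, and $U$ is the error of that price.

### 3.1. A Bound on Profits

LEMMA 3.1. *Fix an $\eta$-equilibrium. Let $\pi^{(i)}$ be the posterior on $P$ given the public history just before trader $i$ first trades. Then some trader $i$ has $\mathbf E\,G(\pi^{(i)})\le R/N+\eta$, and every trader $i$ has $\mathrm{err}\le\mathbf E\,U(\pi^{(i)})+N\eta$.*

PROOF. The history before trader $i$ first trades is independent of her samples given $P$. She could move the price to the mean of $P$ given this history and her first sample, and pass thereafter. By (1), this earns at least $\mathbf E\,G(\pi^{(i)})$, whatever price she inherits. Her equilibrium profit is thus at least $\mathbf E\,G(\pi^{(i)})-\eta$. The profits of all traders telescope, and their expected sum is $\mathbf E\,K(P\|\nu)-\mathrm{err}\le R$. This proves the first claim.

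Let $p^*$ be the sincere price at the closing trade. By (1), $\mathrm{err}=\mathbf E\,K(P\|p^*)+\mathbf E\,K(p^*\|p_T)$. Each trader could make her closing trades sincere, so the second term is at most $N\eta$. The closing trader knows the history that defines $\pi^{(i)}$, so the first term is at most $\mathbf E\,U(\pi^{(i)})$. □

### 3.2. From Profits to Accuracy

*Definition* 3.2. A class is *$(\kappa,\varepsilon)$-testable* if for every belief $\pi$ on it there is a distribution $Q$ with
$$\pi\{P:K(P\|Q)>\varepsilon\}\le\kappa\sqrt{2G(\pi)}.$$

LEMMA 3.3. *If $\mathrm{SQ}(\mathcal P,\varepsilon)=q$, then $\mathcal P$ is $(q^3,\varepsilon)$-testable.*

PROOF. Run the algorithm, answering each query $\psi$ by $\mathbf E_{P_\pi}\psi$, and let $Q$ be its output. Pinsker's inequality, applied to the law of $(X,Y)$ and the product of its marginals, gives
$$\mathrm{Var}_{P\sim\pi}(\mathbf E_P\psi)=\mathrm{Cov}(\psi(X),\psi(Y))\le\sqrt{2G(\pi)}.$$
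By Chebyshev's inequality, each answer is invalid for a set of $P$ of measure at most $q^2\sqrt{2G(\pi)}$. There are at most $q$ answers. If all are valid for $P$, then $K(P\|Q)\le\varepsilon$. □

THEOREM 3.4. *Let $0<\varepsilon\le1$, and let $\mathcal P$ be $(\kappa,\varepsilon)$-testable; one may take $\kappa=\mathrm{SQ}(\mathcal P,\varepsilon)^3$. For every prior, schedule and $\eta$-equilibrium,*
$$\mathrm{err}\le2\varepsilon+\kappa\Big(R+\log\frac2\varepsilon\Big)\sqrt{2\Big(\frac RN+\eta\Big)}+N\eta.$$
*In particular, $\mathrm{MC}_b(\mathcal P,3\varepsilon)\le1+2R\kappa^2(R+\log(2/\varepsilon))^2/\varepsilon^2$.*

PROOF. Given $\pi$, take $Q$ from Definition 3.2 and put $Q'=e^{-\varepsilon}Q+(1-e^{-\varepsilon})\nu$. If $K(P\|Q)\le\varepsilon$, then $K(P\|Q')\le2\varepsilon$. Since $1-e^{-\varepsilon}\ge\varepsilon/2$, every $P\in\mathcal P$ has $K(P\|Q')\le R+\log(2/\varepsilon)$. By (1),
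$$U(\pi)\le\mathbf E\,K(P\|Q')\le2\varepsilon+\kappa\Big(R+\log\frac2\varepsilon\Big)\sqrt{2G(\pi)}.$$
Apply this to $\pi^{(i)}$ for the trader given by Lemma 3.1, and use Jensen's inequality. □

## 4. FAILURE TO LEARN IN EQUILIBRIUM

### 4.1. The Schedule

The schedule $\mathcal S(n,\ell,\delta)$ has $N=n+\ell+1$ traders. Traders $1,\dots,n$ are *regular*, traders $n+1,\dots,n+\ell$ are *late*, and trader $N$ closes the market. With probability $1-\delta$ the order is $1,2,\dots,N$. For each $i\le n$, with probability $\delta/n$ the order is
$$1,\dots,i,\quad n+1,\dots,n+\ell,\quad i,\quad i+1,\dots,n,\quad N.$$
In that case we say that $i$ is *recalled*. So at most one trader ever gets a second turn.

A regular trader's turn is *early* if no late trader has yet moved. At an early turn, her conditional probability $\rho$ of being recalled is at least $\delta/n$. At every other turn, the mover knows that it is her last.

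THEOREM 4.1. *For every $B\ge2$ there is a constant $c$ with the following property. Let $\mathcal P$ be $B$-bounded, let $n\ge1$, $0<\varepsilon\le1$ and $0<\delta<1/2$, and put*
$$W=\max\{n,\ H,\ 2^b,\ 1/\varepsilon,\ 1/\delta\}.$$
*If $\dim(\mathcal P,\varepsilon)\ge W^c$, then there are a prior on $\mathcal P$, a distribution $Q$ and an integer $1\le\ell\le(c/\varepsilon)\log W$ such that:*

(a) *Under $\mathcal S(n,\ell,\delta)$, every Nash equilibrium satisfies*
$$\mathbf E[K(p_T\|Q)\mid\text{no recall}]\le\delta\varepsilon\qquad\text{and}\qquad\mathrm{err}\ge(1-2\delta)\varepsilon.$$

(b) *Under $\mathcal S(n,\ell,\delta)$, a Nash equilibrium exists.*

(c) *Under $\mathcal S(n,\ell,0)$, in every Nash equilibrium $p_T$ is the posterior mean of $P$ given all the samples, and $\mathrm{err}\le c\log W/(bN)$.*

Thus, when nobody is recalled, the closing price stays near a distribution $Q$ that does not depend on the data. The realized order is then the same as in (c). Only the possibility of a recall differs.

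In the proof, $C$ denotes constants that depend only on $B$ and may change from line to line. Put
$$\Gamma=D^b,\qquad A=128D^2\Gamma^2Hn^2/\delta.$$
Both are at most $W^C$. For $s\in[\varepsilon,D]$, let $k(s)$ be the least multiple of $b$ with $s(1+s)^{k(s)}\ge A$, and let $k_0=k(\varepsilon)$. By minimality,

$$b\le k(s)\le k_0\le(C/\varepsilon)\log W,\qquad(1+s)^{k(s)+b+1}\le\frac A\varepsilon(1+D)^{2b+1}\le W^C.\tag{3}$$

### 4.2. The Prior

We first pass from small pairwise correlations to small correlations of order up to four.

LEMMA 4.2. *Let $M\ge W^2$ be an integer. If $\dim(\mathcal P,\varepsilon)\ge W^CM^8$, then there are a $B$-bounded $Q$, a number $s\in[\varepsilon,D]$ and distinct $P_1,\dots,P_M\in\mathcal P$ with $K(P_\theta\|Q)>\varepsilon$ such that, writing $u_\theta=u_{P_\theta}$ and $s_\theta=\langle u_\theta,u_\theta\rangle$,*

$$s\le s_\theta\le s\Big(1+\frac1{2(k_0+1)}\Big),\tag{4}$$

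$$\Big|\mathbf E_Q\Big[u_\theta\prod_{i=1}^r(1+u_{\theta_i})\Big]\Big|\le M^{-2}\quad\text{for }1\le r\le3\text{ and }\theta\notin\{\theta_1,\dots,\theta_r\}.\tag{5}$$

PROOF. Take a family attaining $\dim(\mathcal P,\varepsilon)$. Its squared norms lie in $[\varepsilon,D]$. Divide this range into at most $W^C$ intervals of length at most $\varepsilon/(2(k_0+1))$, and keep the members in the most populated interval. This gives (4), and we may assume that $m>3D^7M^8$ members remain.

By (2) and Definition 2.4, the absolute row sums of their Gram matrix are at most $D$. Hence $\sum_P\langle u_P,f\rangle^2\le D\langle f,f\rangle$ for every $f$. If $f$ is a product of at most three factors of the form $1+u_{P'}$, then $\langle f,f\rangle\le D^6$. So at most $D^7M^4$ members have $|\langle u_P,f\rangle|>M^{-2}$.

Now draw $P_1,\dots,P_M$ independently and uniformly from the $m$ members. There are at most $3M^4$ conditions in (5), and each fails with probability at most $D^7M^4/m$. Some draw therefore satisfies them all. It has no repetitions, since a repetition would violate (5) with $r=1$. □

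Fix such a family, with $M$ to be chosen in Section 4.5. The prior $\pi_0$ is uniform on it, and beliefs are now probability vectors in $\mathbf R^M$. Set
$$k=k(s),\qquad\ell=k/b,\qquad w=s(1+s)^k\ge A.$$

By (5) with $r=1$, for every $v\in\mathbf R^M$,

$$(\varepsilon-1/M)|v|^2\le\mathbf E_Q\Big(\sum_\theta v_\theta u_\theta\Big)^2\le D|v|^2.\tag{6}$$

In particular, the map $\beta\mapsto P_\beta$ is injective. Every $B$-bounded $P'$ satisfies $P'\ge Q/D$, so

$$\sum_y\frac{(P_\alpha(y)-P_\beta(y))^2}{P'(y)}\le D^2|\alpha-\beta|^2,\qquad\text{and hence}\qquad K(P_\alpha\|P_\beta)\le D^2|\alpha-\beta|^2.\tag{7}$$

Write $\beta^z$ for the Bayesian update of $\beta$ on a list of samples $z$.

LEMMA 4.3. *Suppose that the public posterior is $\beta$, and that each of the next several movers is taking her first turn and knows it to be her last. In a Nash equilibrium, the price after these moves is almost surely $P_{\beta^z}$, where $z$ lists their samples.*

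PROOF. We use induction, showing also that the public posterior is $\beta^z$. The next mover's samples $x$ are independent of the history given $\theta$. By Lemma 2.2 she sets the price to $P_{\beta^{z,x}}$. This price determines $\beta^{z,x}$, and all the new prices are functions of the earlier history and $(z,x)$. By the tower property, the public posterior becomes $\beta^{z,x}$. □

### 4.3. The Value of a Second Turn

For $1\le j\le k+b+1$ and $z\in\mathcal X^j$, define
$$L_\theta(z)=\prod_{t=1}^j(1+u_\theta(z_t)),\qquad F_v=\sum_\theta v_\theta(L_\theta-1).$$
Moments and norms of these functions are taken under $Q^{\otimes j}$. Under a belief $\alpha$, the law $P_\alpha^{(j)}$ of $j$ samples has density $L_\alpha=1+F_\alpha$. The second moment calculation below is standard in the study of detection problems; see, for example, Brennan et al. [2021].

LEMMA 4.4. *There is a number $1\le\Lambda\le W^C$, not depending on $M$, such that for all $j\le k+b+1$, all $v\in\mathbf R^M$ and all beliefs $\gamma$,*
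$$\|F_v\|_4\le2\Lambda|v|,\qquad\|1/L_\gamma\|_4\le\Lambda,\qquad\Big|\mathbf EF_v^2-\sum_\theta v_\theta^2\big((1+s_\theta)^j-1\big)\Big|\le\frac\Lambda M|v|^2.$$

PROOF. On the range given by (2), Taylor's theorem gives $(1+u)^{\pm4}\le1\pm4u+Cu^2$. Hence $\mathbf E_Q(1+u_\theta)^{\pm4}\le1+Cs\le(1+s)^C$, and (3) gives $\mathbf EL_\theta^{\pm4}\le W^C$. We can therefore choose $\Lambda=W^C$ to bound $\|L_\theta-1\|_4$, $\|1/L_\theta\|_4$ and $j\,\mathbf EL_\theta^4$ for all $\theta$ and $j$. The bound on $1/L_\gamma$ follows by convexity.

Let $r\le3$ and $\theta\notin\{\theta_1,\dots,\theta_r\}$. Put
$$a_0=\mathbf E_Q\prod_i(1+u_{\theta_i}),\qquad a_1=\mathbf E_Q\Big[(1+u_\theta)\prod_i(1+u_{\theta_i})\Big].$$
Both are positive, and by Hölder's inequality both are at most $\mu=\max_{\theta'}\mathbf E_Q(1+u_{\theta'})^4$, where $\mu\ge1$. By (5),

$$\Big|\mathbf E\Big[(L_\theta-1)\prod_iL_{\theta_i}\Big]\Big|=|a_1^j-a_0^j|\le j\mu^jM^{-2}\le\Lambda M^{-2}.\tag{8}$$

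In $\mathbf EF_v^2$, the diagonal expectations equal $(1+s_\theta)^j-1$ and the others are bounded by (8). Since $(\sum_\theta|v_\theta|)^2\le M|v|^2$, the third claim follows.

Finally, expand $\mathbf EF_v^4$. The terms in which no index occurs exactly once contribute at most $3\Lambda^4|v|^4$. In any other term, the expectation is a signed sum of eight quantities bounded by (8). These terms contribute at most $8\Lambda M^{-2}(\sum_\theta|v_\theta|)^4\le8\Lambda|v|^4$. So $\mathbf EF_v^4\le11\Lambda^4|v|^4$. □

Suppose that a trader believes $\alpha$ while the public believes $\beta$, and that $k$ fresh samples are then incorporated into the price. Her expected profit from correcting that price is
$$V(\alpha,\beta)=\mathbf E_{z\sim P_\alpha^{(k)}}\,K(P_{\alpha^z}\|P_{\beta^z}).$$
By (7), correcting the price at once would be worth at most $D^2|\alpha-\beta|^2$. The next lemma shows that the new samples multiply this by a factor of order $w$.

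LEMMA 4.5. *If $|\alpha|,|\beta|\le\Lambda^{-4}$, then*
$$\frac w4|\alpha-\beta|^2\le V(\alpha,\beta)\le2w|\alpha-\beta|^2.$$

PROOF. Let $v=\alpha-\beta$ and $K_j=K(P_\alpha^{(j)}\|P_\beta^{(j)})$. The chain rule gives $V=K_{k+1}-K_k$. Taylor's formula for $t\log t$ gives
$$K_j=\int_0^1(1-\lambda)\,\mathbf E\Big[\frac{F_v^2}{L_{\beta+\lambda v}}\Big]d\lambda.$$
For $\gamma=\beta+\lambda v$ we have $1-1/L_\gamma=F_\gamma/L_\gamma$ and $|\gamma|\le\Lambda^{-4}$. By Hölder's inequality and Lemma 4.4,
$$\big|\mathbf E[F_v^2/L_\gamma]-\mathbf EF_v^2\big|\le\|F_v\|_4^2\,\|F_\gamma\|_4\,\|1/L_\gamma\|_4\le8\Lambda^4|\gamma|\,|v|^2\le8|v|^2.$$
Also $M\ge\Lambda$, because $M^{-1/2}\le|\alpha|\le\Lambda^{-4}$. So $K_j$ is within $5|v|^2$ of $\frac12\sum_\theta v_\theta^2((1+s_\theta)^j-1)$. Subtracting,
$$\Big|V(\alpha,\beta)-\frac12\sum_\theta v_\theta^2\,s_\theta(1+s_\theta)^k\Big|\le10|v|^2.$$
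By (4), $w\le s_\theta(1+s_\theta)^k\le e^{1/2}w$. The claim follows since $w\ge40$. □

### 4.4. Bluffing

Fix a Nash equilibrium under $\mathcal S(n,\ell,\delta)$ and a history $h$ leading to an early turn of trader $i$. Let $\pi$ be the public posterior at $h$. Let $x\in\mathcal X^b$ be her samples, $a$ the price she chooses, and $\pi_a$ the public posterior after she chooses it. Given $h$, we have $\pi_a=\mathbf E[\pi^x\mid a]$ and $\mathbf E\pi_a=\pi$. All these beliefs have full support, because likelihood ratios are bounded. Put $r_0=1/(\Gamma\Lambda^4)$.

LEMMA 4.6. *For almost every such $h$ with $|\pi|\le r_0$,*
$$\Delta:=\mathbf E\big[|\pi_a-\pi|^2\,\big|\,h\big]\le|\pi|^2/n.$$

PROOF. All expectations are conditional on $h$. A deviation that was profitable on a set of histories of positive probability could be used on that set alone. So the two deviations below are unprofitable at almost every $h$.

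Coordinatewise, $\pi^x$ and $\pi_a$ lie between $0$ and $\Gamma\pi$. Hence Lemma 4.5 applies to any two of $\pi,\pi^x,\pi_a$, and $|\pi^x-\pi_a|\le\Gamma|\pi|$.

*The equilibrium payoff.* If trader $i$ is recalled, then by Lemma 4.3 she faces the price $P_{\pi_a^z}$, where $z\in\mathcal X^k$ lists the late traders' samples. From this price she recovers $\pi_a^z$. Multiplying coordinatewise by $\pi^x/\pi_a$ and normalizing gives $\pi^{x,z}$. Her sincere second trade is thus worth $V(\pi^x,\pi_a)$. Omitting the score of the price she inherits, which she cannot affect, her expected profit is $\mathbf E\,\Pi(x,a)$, where
$$\Pi(x,a)=P_{\pi^x}\cdot\log a+\rho\,V(\pi^x,\pi_a).$$

*First deviation: trade sincerely now, and pass if recalled.* This earns $\mathbf E[P_{\pi^x}\cdot\log P_{\pi^x}]$. Since it is unprofitable and $K$ is convex,

$$\mathbf E\,K(P_{\pi_a}\|a)\le\mathbf E\,K(P_{\pi^x}\|a)\le\rho\,\mathbf E\,V(\pi^x,\pi_a)\le2\rho w\Gamma^2|\pi|^2.\tag{9}$$

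*Second deviation: bluff.* She draws a price $\tilde a$ from the equilibrium law of $a$, independently of $x$. If recalled, she moves the price to $P_{\pi^{x,z}}$. The law of her first price is unchanged, and every $z$ has positive probability in equilibrium. So the late traders still almost surely produce the price $P_{\pi_{\tilde a}^z}$, and she can compute $\pi^{x,z}$ as before. The bluff earns $\mathbf E\,\Pi(x,\tilde a)$.

To compare the payoffs, let $\sigma_\theta(\beta)$ be the expectation of $\log P_{\beta^z}(y)$ when $z$ and $y$ are sampled from $P_\theta$. Then $V(\alpha,\beta)=\alpha\cdot\sigma(\alpha)-\alpha\cdot\sigma(\beta)$. Using $\mathbf E[\pi^x\mid a]=\pi_a$ and $\mathbf E\pi_a=\pi$, we get
$$\begin{aligned}
\mathbf E\,V(\pi^x,\pi_{\tilde a})-\mathbf E\,V(\pi^x,\pi_a)
&=\mathbf E\big[(\pi_a-\pi)\cdot\sigma(\pi_a)\big]\\
&=\mathbf E\big[(\pi_a-\pi)\cdot(\sigma(\pi_a)-\sigma(\pi))\big]\\
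&=\mathbf E\big[V(\pi_a,\pi)+V(\pi,\pi_a)\big]\ \ge\ \frac w2\Delta.
\end{aligned}$$
Since the bluff is unprofitable, its immediate cost must cover $\rho$ times this gain:

$$\frac{\rho w}2\Delta\le\mathbf E\big[(P_{\pi_a}-P_\pi)\cdot\log a\big].\tag{10}$$

*The cost of the bluff.* Put $f=\log(a/P_{\pi_a})$. Since $\mathbf EP_{\pi_a}=P_\pi$, the right side of (10) equals
$$\mathbf E\big[K(P_{\pi_a}\|P_\pi)+K(P_\pi\|P_{\pi_a})\big]+\mathbf E\big[(P_{\pi_a}-P_\pi)\cdot f\big].$$
By (7), the first term is at most $2D^2\Delta$.

For the second, the price floor gives $f\ge-H-\log B\ge-2H$. The function $e^t-1-t$ is at least $t^2/2$ for $t\ge0$ and at least $t^2/(2+|t|)$ for $t\le0$. So $t^2\le4H(e^t-1-t)$ for $t\ge-2H$, and therefore
$$P_{\pi_a}\cdot f^2\le4H\,K(P_{\pi_a}\|a).$$
By the Cauchy–Schwarz inequality, (7) and (9),
$$\mathbf E\big[(P_{\pi_a}-P_\pi)\cdot f\big]\le\sqrt{D^2\Delta}\,\sqrt{8H\rho w\Gamma^2|\pi|^2}.$$

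We have $\rho w\ge\delta A/n=128D^2\Gamma^2Hn\ge8D^2$, so $2D^2\Delta\le\rho w\Delta/4$. Then (10) gives $\rho w\Delta/4\le D\Gamma|\pi|\sqrt{8H\rho w\Delta}$, that is,
$$\Delta\le\frac{128D^2\Gamma^2H}{\rho w}|\pi|^2\le\frac{|\pi|^2}n.\qquad\square$$

### 4.5. Proof of Theorem 4.1

Take $M=\lceil24\Gamma^2\Lambda^{10}W^2\rceil$. Then $M\le W^C$, so Lemma 4.2 applies when $c$ is large enough. Also $|\pi_0|=M^{-1/2}\le r_0$. The bound on $\ell$ is in (3).

*Part* (a). Condition on no recall, and let $\pi_i$ be the public posterior after trader $i\le n$. The schedule is independent of the data, so $\theta$ and the first $i$ prices have the same joint law as they do given only that trader $i$'s first turn is early. The beliefs $\pi_i$ form a martingale, and Lemma 4.6 gives
$$\mathbf E\big[|\pi_i|^2\,\big|\,h\big]\le(1+1/n)|\pi_{i-1}|^2\qquad\text{whenever }|\pi_{i-1}|\le r_0.$$

Stop the process when its norm first exceeds $r_0$. At time $n$, the stopped process has second moment at most $(1+1/n)^n/M\le3/M$. So it stops with probability at most $3/(Mr_0^2)$. Every belief has norm at most $1$, and hence
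$$\mathbf E|\pi_n|^2\le\frac6{Mr_0^2}.$$

The remaining $\ell+1$ traders hold a list $z$ of $k+b$ samples, and $p_T=P_{\pi_n^z}$ by Lemma 4.3. With $j=k+b+1$, the chain rule, the bound $K\le\chi^2$ and Lemma 4.4 give
$$\mathbf E\,K(p_T\|Q)\le\mathbf E\,K\big(P^{(j)}_{\pi_n}\,\|\,Q^{\otimes j}\big)\le4\Lambda^2\,\mathbf E|\pi_n|^2\le\frac{24\Gamma^2\Lambda^{10}}M\le\delta\varepsilon.$$
Since $p_T$ is a conditional mean of $P$, identity (1) gives
$$\mathbf E\,K(P\|p_T)=\mathbf E\,K(P\|Q)-\mathbf E\,K(p_T\|Q)\ge(1-\delta)\varepsilon.$$
The event of no recall has probability $1-\delta$, so $\mathrm{err}\ge(1-2\delta)\varepsilon$.

*Part* (b). Consider the following profile. As long as every early turn has ended at the price $P_{\pi_0}$, a trader at an early turn chooses $P_{\pi_0}$, and a trader at any other turn is sincere. Sincere prices are defined by induction along the path of play. At all other histories, everyone passes.

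A trader on the path of play who is at her last turn cannot improve on sincerity. So consider a trader at an early turn, with samples $x$. If she chooses $P_{\pi_0}$, her best continuation is the prescribed one, and she earns
$$P_{\pi_0^x}\cdot\log P_{\pi_0}+\rho V(\pi_0^x,\pi_0).$$
Here we again omit the score of the inherited price. If she chooses any other price, all other traders pass. She then learns nothing further and her trades telescope, so she earns at most $P_{\pi_0^x}\cdot\log P_{\pi_0^x}$. By Lemma 4.5 and (7), the first amount exceeds the second by
$$\rho V(\pi_0^x,\pi_0)-K(P_{\pi_0^x}\|P_{\pi_0})\ge\Big(\frac{\rho w}4-D^2\Big)|\pi_0^x-\pi_0|^2\ge0.$$
The profile is therefore a Nash equilibrium.

*Part* (c). Each trader has exactly one turn, so the first claim is Lemma 4.3. For a sequence of samples $X_1,X_2,\dots$, the quantities $I(\theta;X_t\mid X_1,\dots,X_{t-1})$ are nonincreasing in $t$ and sum to at most $\log M$. The error is the term with $t=bN+1$, so it is at most $\log M/(bN)$. □

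*Remark.* The equilibrium in (b) relies on a threat to stop trading, and we do not claim that it is sequentially rational. Part (a) makes no assumption about play off the equilibrium path, so it applies to every refinement of Nash equilibrium.

## 5. MARKET COMPLEXITY AND STATISTICAL QUERIES

It remains to relate the dimension to query complexity. The argument follows Szörényi [2009] and Feldman [2012]. We include it because we need it for KL-divergence.

LEMMA 5.1. *Let $\mathcal P$ be $B$-bounded and $m=\max\{\dim(\mathcal P,\varepsilon)+1,\lceil1/\varepsilon\rceil\}$. Then $\mathrm{SQ}(\mathcal P,\varepsilon)\le16B^5m^3$.*

PROOF. The algorithm maintains a $B$-bounded $Q$, initially $\nu$. Call $P'\in\mathcal P$ *far* if $K(P'\|Q)>\varepsilon$. In each round, choose a maximal family of far distributions $P_i$ with $|\langle u_{P_i},u_{P_j}\rangle|\le1/m$ for $i\ne j$. It has fewer than $m$ members. Query each $\psi_i=u_{P_i}/D$ with tolerance $\tau=1/(4Dm)$. Note that $\mathbf E_Q\psi_i=0$ and $\mathbf E_P\psi_i=\langle u_P,u_{P_i}\rangle/D$.

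If the target $P$ is far, then $|\mathbf E_P\psi_i|>4\tau$ for some $i$. This follows from maximality when $P$ is outside the family, and from (2) when it is inside. So if all answers are at most $2\tau$ in absolute value, the algorithm can output $Q$.

Otherwise it has found $\psi=\pm\psi_i$ with $\mathbf E_P\psi-\mathbf E_Q\psi>\tau$. It replaces the density $Q/\nu$ by the $L^2(\nu)$ projection of $Q/\nu+\tau\psi$ onto the convex set of $B$-bounded densities. The squared distance to $P/\nu$ falls by at least $2\tau^2-\tau^2=\tau^2$. Initially it is at most $B-1$. So there are at most $B/\tau^2$ rounds and at most $mB/\tau^2=16B^5m^3$ queries. □

THEOREM 5.2. *For every $B\ge2$ there is a constant $c$ such that, for all $B$-bounded classes $\mathcal P$, all $b\ge1$ and all $0<\varepsilon\le1/4$,*
$$\mathrm{MC}_b(\mathcal P,3\varepsilon)\le\frac{c\,\mathrm{SQ}(\mathcal P,\varepsilon)^6}{\varepsilon^3}\qquad\text{and}\qquad\mathrm{SQ}(\mathcal P,2\varepsilon)\le\Big(\frac{2^bH\,\mathrm{MC}_b(\mathcal P,\varepsilon)}\varepsilon\Big)^c.$$
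*Consequently, let $(\mathcal P_d)$ be $B$-bounded classes with $B$ fixed, $H\le\mathrm{poly}(d)$ and $b=O(\log d)$. Then $\mathrm{MC}_b(\mathcal P_d,\varepsilon)$ is polynomial in $d$ and $1/\varepsilon$ if and only if $\mathrm{SQ}(\mathcal P_d,\varepsilon)$ is.*

PROOF. The first bound is Theorem 3.4 with $R\le\log B$.

For the second, consider Theorem 4.1 with $n=\mathrm{MC}_b(\mathcal P,\varepsilon)$, accuracy $2\varepsilon$ and $\delta=1/5$. If its hypothesis held, there would be a Nash equilibrium with more than $n$ traders and error at least $6\varepsilon/5$. This contradicts the definition of $n$. So $\dim(\mathcal P,2\varepsilon)<W^C$, where $W\le2^bHn/\varepsilon$. Now apply Lemma 5.1. □

*Example* 5.3. Fix an input distribution $\mu$ on $\{0,1\}^d$. For a function $f$ with values $\pm1$, let $P_f$ be the law of a random input together with its label, flipped with probability $1/4$. Let $\nu$ pair $\mu$ with a uniform label. These distributions are $2$-bounded, and $K(P_f\|P_g)=\frac{\log3}2\,\mu(f\ne g)$. Conjunctions [Kearns 1998] and halfspaces [Blum et al. 1998] are learnable with polynomially many statistical queries. So polynomially many traders, each holding one noisy example, learn them in every equilibrium.

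*Example* 5.4. In the same setting, let $\mu$ be uniform and let $f$ range over the $2^d$ parities. With $Q=\nu$, the functions $u_{P_f}$ are orthogonal and $K(P_f\|\nu)>1/8$. So the dimension at accuracy $1/8$ is at least $2^d$, and Theorem 4.1 applies whenever $W\le2^{d/c}$. For large $d$ and polynomial $H$, we may therefore take $2^{\Omega(d)}$ traders with $\Omega(d)$ samples each, and a recall probability of $2^{-\Omega(d)}$. A constant number of these traders could identify the parity with high probability by pooling their samples. Yet, under the prior of Theorem 4.1, every equilibrium has error at least $1/8-o(1)$.

## 6. OTHER MARKETS AND OTHER CLASSES

### 6.1. Markets with Fees

Theorem 4.1 concerns the logarithmic score. With a small fee, a simpler argument covers all bounded scoring rules.

PROPOSITION 6.1. *Assume the hypotheses of Theorem 4.1, with $c$ large enough. There is a prior on $\mathcal P$ with the following property. Take any market scoring rule $S(r,y)$ with $|S|\le H$, on any space of reports and with any opening report. Let any number of traders move once each in a fixed order, paying a fee of at least $1/W$ to change the report. In every Nash equilibrium, every forecast $\hat p$ computed from the public history has $\mathbf E\,K(P\|\hat p)\ge(1-2\delta)\varepsilon$.*

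PROOF. Use the uniform prior on the family of Lemma 4.2, with $M=\lceil25DH^2\Gamma^2W^2/\delta\rceil$. Call a belief $\alpha$ *flat* if its entries are at most $\Gamma^2/(\delta M)$. Then $|\alpha|^2\le\Gamma^2/(\delta M)$, and (6) gives, for every report $r$,
$$|\mathbf E_{P_\alpha}S(r,\cdot)-\mathbf E_QS(r,\cdot)|\le H\sqrt D\,|\alpha|\le\frac1{5W},\qquad K(P_\alpha\|Q)\le D|\alpha|^2\le\delta\varepsilon.$$

While the event that nobody has yet traded has probability at least $\delta$, the posterior given this event has entries at most $1/(\delta M)$. Suppose that the first trade is made from such a posterior. The trader's belief and the new public posterior have entries at most $\Gamma/(\delta M)$. Her report is optimal for her belief, so it is within $2/(5W)$ of optimal under $Q$. The next trader's belief is flat, so she can gain at most $4/(5W)$, which is less than the fee. She passes whatever her samples are. The public posterior is unchanged, and the same holds for every later trader.

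Hence the final public posterior $\alpha$ is flat with probability at least $1-\delta$. When it is flat, (1) shows that any forecast has conditional error at least $\varepsilon-K(P_\alpha\|Q)\ge(1-\delta)\varepsilon$. □

### 6.2. Unbounded Classes

A trader's profit depends jointly on her sample and on the outcome. Feldman and Ghazi [2017] showed that queries on pairs of samples can be much stronger than ordinary queries when densities are unbounded. The same effect appears in markets.

PROPOSITION 6.2. *For every prime power $t\ge3$ there is a class $\mathcal P$ on $O(t^3)$ outcomes such that, for each fixed $\varepsilon\le1/16$,*
$$\mathrm{SQ}(\mathcal P,\varepsilon)>t^{1/3}\qquad\text{and}\qquad\mathrm{MC}_1(\mathcal P,\varepsilon)=O(\log^3t).$$

PROOF. We use a generalized quadrangle of order $(t,t)$ [Payne and Thas 1984]. It has $(t+1)(t^2+1)$ points and equally many lines. Each line has $t+1$ points, each point lies on $t+1$ lines, and two lines share at most one point. A point off a line is collinear with exactly one point of that line. The largest squared singular value of the incidence matrix is $(t+1)^2$, and all the others are at most $2t$.

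Let $\nu$ be uniform on the points and $\nu_L$ uniform on the line $L$. Let $\mathcal P$ consist of the distributions $P_L=(\nu+\nu_L)/2$. Then $\mathcal P\subseteq\mathcal M$ and $R=O(\log t)$.

Draw points independently from $P_L$ and $P_{L'}$. They lie on a common line with probability $c_0+c(L,L')/4$, where $c_0$ does not depend on the lines, $c(L,L)=1$, and $c(L,L')\le2/(t+1)\le1/2$ for $L\ne L'$. So for any belief $\pi$, the probability of this event under the law of $(X,Y)$ exceeds its probability under the product of the marginals by at least $(1-|\pi|^2)/8$. Pinsker's inequality gives
$$1-\max_L\pi_L\le1-|\pi|^2\le4\sqrt{2G(\pi)}.$$
The class is therefore $(4,\varepsilon/3)$-testable, and Theorem 3.4 gives the bound on $\mathrm{MC}_1$.

For a uniformly random line and any query $\psi$, the singular value bound gives $\mathrm{Var}(\mathbf E_{P_L}\psi)\le1/(2t)$. Suppose an algorithm makes at most $q\le t^{1/3}$ queries of tolerance $1/q$, and answer each by $\mathbf E_\nu\psi$. By Chebyshev's inequality, all answers are valid for at least half of the lines. The output must then be within divergence $\varepsilon$ of two distinct members of $\mathcal P$. Their total variation distance is at least $3/8$, while Pinsker's inequality bounds it by $\sqrt{2\varepsilon}<3/8$. This is a contradiction. □

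## 7. CONCLUSIONS

A maximum entropy market remains a learning algorithm when its traders are strategic. For bounded classes, traders with few samples and a price floor, the classes it is guaranteed to learn with polynomially many traders are exactly those learnable with polynomially many statistical queries. On the other bounded classes, exact aggregation under one-turn trading can be destroyed by a very small chance of a second turn.

The lower bound uses a particular prior and schedule, and we do not know whether it holds when traders arrive independently and uniformly at random. It is also open to characterize market complexity on unbounded classes, where Proposition 6.2 shows that the answer must be different.
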